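# Identification of the Mixing Distribution in Dirichlet Mixtures of Logistic Autoregressions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tang (2003) models a time series by drawing, at every step, a logistic regression curve from an unknown distribution $P$ and adding normal noise. Each curve has two levels, an intercept and one slope per lag. We ask which features of $P$ are determined by the transition density. The number of lags is arbitrary, and the pair of levels lies in a compact convex set.

Suppose that the noise scale is common to all curves and that the two levels have disjoint ranges. We show that the mean of a smooth function is identified if and only if the function solves one explicit wave equation. The joint law of the intercept and the slopes is then identified, while the variance of the amplitude is not.

If the two ranges share an interval, or if the scale is also mixed, then no nonconstant bounded continuous function of the intercept and the slopes has an identified mean. This result uses an unbounded range for the intercept.

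With a common scale and compactly supported priors, the Dirichlet posterior is consistent for the identified means of bounded continuous functions, at every truth in its support.

KEY WORDS: Dirichlet mixture, Euler–Poisson–Darboux equation, identifiability, logistic link, Markov process, monodromy, posterior consistency.

# Chapter 1. Introduction

## 1.1 Overview

The Dirichlet process mixture model of Tang (2003) is a switching regression whose parameters are redrawn at every step from a distribution $P$. One motivation given for it is that enough data should reveal the shape of $P$. This matters for interpretation, since $P$ says where the switches occur, how sharp they are and which lags drive them. Tang's consistency theorems, however, concern only the transition density and its invariant law.

We ask **which features of $P$ the data can reveal**. Each random curve is evaluated at one point and then discarded. At best, therefore, we learn the one-dimensional marginals of a random logistic curve.

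There are two obstructions. The first is local: the logistic function satisfies a Riccati equation, so the kernel satisfies a wave equation in its parameters. We prove that this is the only obstruction when the scale is common and all curves cross a common level. The second is global. When the ranges of the levels overlap, a signed mixture of curves with any prescribed slopes imitates an i.i.d. model exactly. The law of the intercept and slopes then passes from being fully identified to having no nontrivial identified mean.

## 1.2 The Nonparametric Bayesian Model

Let $g(t)=1/(1+e^{-t})$ and let $z\in\mathbb R^m$ be the vector of lagged values. Tang's curves are $\beta_0+\beta_1g(\gamma_0+\gamma_1z_1+\dots+\gamma_mz_m)$ with $\gamma_m>0$. We put $a=\beta_0$, $b=\beta_0+\beta_1$, $c=\gamma_0$ and $\gamma=(\gamma_1,\dots,\gamma_m)$, so that
$$H_\theta(z)=a+(b-a)\,g(c+\gamma^Tz),\qquad \theta=(a,b,c,\gamma).$$
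We call $a$ and $b$ the *levels* and $b-a$ the *amplitude*. The parameter space is
$$\Theta=S\times\mathbb R\times\Gamma,\qquad \Gamma=\mathbb R^{m-1}\times(0,\infty),$$
where $S\subset\mathbb R^2$ is compact and convex with nonempty interior. Let the intervals $A$ and $B$ be the ranges of $a$ and $b$ on $S$.

Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. We consider both of Tang's treatments of the scale.

**Static model.** The parameters are a distribution $P$ on $\Theta$ and a number $\sigma>0$. The transition density is
$$f_{P,\sigma}(y|z)=\int\phi_\sigma(y-H_\theta(z))\,dP(\theta).$$

**Mixed model.** The parameter is a distribution $P$ on $\Theta\times[\underline\sigma,\overline\sigma]$, where $0<\underline\sigma<\overline\sigma$. The same kernel is integrated over $(\theta,\sigma)$.

In either case $P$ receives a Dirichlet process prior $D_{\alpha G_0}$.

## 1.3 Outline

Chapter 2 discusses earlier work. Chapter 3 states and proves the results. Chapter 4 gives two examples, and the Appendix collects the standard tools.

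# Chapter 2. Literature Review

Consistency for transition densities was developed further by Ghosal and Tang (2006) and Tang and Ghosal (2007). To pass from a mixture density to its mixing distribution, as Nguyen (2013) does for convolutions, one needs identifiability.

For random linear curves, identifiability follows from the Cramér–Wold device; see Beran and Millar (1994). Ichimura and Thompson (1998) identify random coefficients up to scale in binary choice, and Fox, Kim, Ryan and Bajari (2012) treat the random coefficients logit. In those two models the levels are fixed. Masten (2018) gives simultaneous equations models in which some marginal laws are identified although the joint law is not.

The closest work is Le, Bariletto, Rinaldo and Ho (2026), who show that differential equations satisfied by a kernel obstruct identifiability of infinite mixtures. The necessity of the equation in Theorem 3.1.1 is an instance of their mechanism. Our contribution is its sufficiency, together with a second obstruction that, in the static model, no local differential equation detects. We know of neither result in the literature.

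Several tools are classical. The contour integrals in Lemma 3.2.2 are operator-valued versions of integral solutions of the Euler–Poisson–Darboux equation (Darboux, 1889). Lemma 3.3.2 uses the sideways series solution of the heat equation, as in Laroche, Martin and Rouchon (2000). Section 3.4 uses the likelihood argument of Berk (1966), and treats discrete distributions in the spirit of Heppes (1956).

# Chapter 3. Identification of the Mixing Distribution

Section 3.1 states the results. Section 3.2 treats separated levels, Section 3.3 treats overlapping levels and mixed scales, and Section 3.4 treats the posterior.

## 3.1 Main Results

In the static model the transition density determines $\sigma$. Otherwise deconvolution would express the bounded variable $H_\theta(z)$ as a sum with an independent nondegenerate normal term. We may therefore fix $\sigma$ when discussing identification in that model.

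**Definition 3.1.1.** Two mixing distributions are *equivalent* if they give the same transition density. A bounded measurable function $h$ of the parameter is *identified at* $P_0$ if $\int h\,dP=\int h\,dP_0$ for every $P$ equivalent to $P_0$. It is *identified* if this holds for every $P_0$.

**Definition 3.1.2.** A distribution is *spread* if it has a Lebesgue density $p$ such that $e^{|c|}p$ is bounded away from zero whenever the variables other than $c$ stay in a compact subset of the interior of their domain.

For example, the intercept may have a Laplace or Student law, independently of the other variables, which have a positive continuous density.

Call $h$ *smooth* if it is bounded and continuous on $A\times B\times\mathbb R\times\Gamma$, together with its derivatives in $(a,b,c)$ up to order three. Define
$$Lh=(b-a)h_{ab}-h_{ac}-h_{bc}.$$
For $h=F(H_\theta(z))$ we have $h_{ab}=g(1-g)F''$ and $h_a+h_b=F'$. Since $g'=g(1-g)$,
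$$L\{F(H_\theta(z))\}=0\qquad\text{for all }z\text{ and all }F\in C^2(\mathbb R).\tag{3.1.1}$$

**Theorem 3.1.1.** *Consider the static model with $A\cap B=\emptyset$.*

(i) *The transition density determines the joint law of $(c,\gamma)$.*

(ii) *A smooth function $h$ is identified if and only if $Lh=0$ on $\Theta$. If this equation fails, $h$ is not identified at any spread $P_0$.*

**Corollary 3.1.1.** *Under the same assumptions, the joint laws of $(a,\gamma)$ and of $(b,\gamma)$ are also determined. A smooth function of the amplitude alone is identified if and only if it is affine on the range of the amplitude. In particular, the variance of the amplitude is not determined.*

*Proof.* Smooth functions of $(a,\gamma)$ or of $(b,\gamma)$ are annihilated by $L$, and $L\{F(b-a)\}=-(b-a)F''(b-a)$. □

**Theorem 3.1.2.** *Consider either the static model with $A\cap B$ of positive length, or the mixed model with any $S$. If a bounded continuous function $h(c,\gamma)$ is identified at some spread $P_0$, then $h$ is constant.*

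For example, take the static model with $\beta_0\in[\underline v,\overline v]$ and $\beta_1\in[\underline\varphi,\overline\varphi]$, where $\underline\varphi>0$. The law of $(\gamma_0,\dots,\gamma_m)$ is determined if $\overline v-\underline v<\underline\varphi$. If $\overline v-\underline v>\underline\varphi$, no nonconstant bounded continuous function of this vector is identified. Enlarging the parameter space only adds equivalent pairs, so the latter conclusion also holds for the unrestricted model that Tang fits to data.

**Remark 3.1.1.** In the static model, no local differential equation explains Theorem 3.1.2. Let $M$ be a linear differential operator in $\theta$, with $C^\infty$ coefficients, that annihilates all the kernels near a point with $a\ne b$. Take for $S$ a small square around that pair of levels, and let $\rho$ be a test function supported near the point. The signed measure $M^*\rho$ integrates every kernel to zero. By Theorem 3.1.1(i), $\int\rho\,Mh=0$ for every $C^\infty$ function $h(c,\gamma)$. Thus $M$ annihilates these functions too.

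**Theorem 3.1.3.** *In the static model, let $G_0$ have compact support $K\subset\Theta$, and let $\sigma$ have an independent prior with compact support $\Sigma\subset(0,\infty)$. Let the data follow $f_{P_0,\sigma_0}$ from fixed initial values, where $P_0(K)=1$ and $\sigma_0\in\Sigma$. If $h$ is bounded, continuous and identified at $P_0$, then the posterior $\Pi_n$ satisfies*
$$\Pi_n\Big(\Big|\int h\,dP-\int h\,dP_0\Big|\ge\epsilon\Big)\to0\quad\text{a.s., for every }\epsilon>0.$$
*This applies to every bounded continuous function of*

(i) *$(c,\gamma)$, of $(a,\gamma)$ or of $(b,\gamma)$, when $A\cap B=\emptyset$;*

(ii) *the whole of $\theta$, for any $S$, when $P_0$ is carried by countably many points with $a\ne b$.*

We do not settle the static model when $A\cap B$ is a single point, nor Theorem 3.1.2 when the intercept is confined to a bounded set. We do not study rates.

The proofs use the following notion. A finite signed measure $\mu$ is *null* if $\int\phi_\sigma(y-H_\theta(z))\,d\mu=0$ for all $y$ and $z$. A null measure has total mass zero, and the difference of two equivalent distributions is null. In the static model, Fourier transformation shows that $\mu$ is null exactly when its image under $\theta\mapsto H_\theta(z)$ vanishes for every $z$.

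## 3.2 Separated Levels

Replacing $(y,a,b)$ by $(-y,-a,-b)$ if necessary, we assume that $A$ lies to the left of $B$. Let $J=(\max A,\min B)$. For $y\in J$ put
$$T_y=c+\log\frac{b-y}{y-a}.$$
Then $H_\theta(z)>y$ if and only if $T_y+\gamma^Tz>0$. A single level $y$ thus gives a binary choice model, which reveals $(T_y,\gamma)$ only up to scale. We recover the scale by continuing $y$ around $A$ in the complex plane.

**Lemma 3.2.1.** *If $\mu$ is null, its images under $(c,\gamma)$ and under $(T_y,\gamma)$, $y\in J$, vanish.*

*Proof.* Write $\gamma=(\gamma',\gamma_m)$ and $z=(z',z_m)$. Varying $z_m$ in $\mu\{H_\theta(z)>y\}=0$ shows that the image of $\mu$ under $(T_y+\gamma'^Tz')/\gamma_m$ vanishes. Fix $\xi>0$ and $\eta\in\mathbb R^{m-1}$, and take $z'=\eta/\xi$. Then
$$\int\exp\{i(\xi T_y+\eta^T\gamma')/\gamma_m\}\,d\mu=0,\qquad y\in J.\tag{3.2.1}$$

On the connected domain $\Omega=\mathbb C\setminus[\min A,\max B]$, define with the principal logarithm
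$$\ell(y)=i\pi+\operatorname{Log}\frac{y-b}{y-a}.$$
This function is holomorphic and $0<\operatorname{Im}\ell<2\pi$. On $J$, the boundary value of $c+\ell(y)$ is $T_y$ from below and $T_y+2\pi i$ from above.

Put $t=e^{-2\pi\xi/\gamma_m}\in(0,1)$ and
$$\Psi_j(y)=\int t^j\exp\{i(\xi(c+\ell(y))+\eta^T\gamma')/\gamma_m\}\,d\mu,\qquad j=0,1,\dots$$
The integrand has modulus at most one. Hence $\Psi_j$ is holomorphic on $\Omega$ and extends continuously to each side of $J$. The upper boundary value of $\Psi_j$ equals the lower boundary value of $\Psi_{j+1}$.

The lower boundary value of $\Psi_0$ vanishes by (3.2.1). Whenever the lower boundary value of $\Psi_j$ vanishes, Schwarz reflection and the identity theorem give $\Psi_j\equiv0$ on $\Omega$. By induction, every $\Psi_j$ vanishes. Letting $y$ tend to a point of $J$, or to infinity, gives for all $j$ and $\eta$
$$\int t^je^{i\eta^T\gamma'/\gamma_m}e^{i\xi T_y/\gamma_m}\,d\mu=0,\qquad \int t^{j}e^{i\eta^T\gamma'/\gamma_m}\,t^{1/2}e^{i\xi c/\gamma_m}\,d\mu=0.$$

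The map $\gamma\mapsto(t,\gamma'/\gamma_m)$ is a homeomorphism onto $(0,1)\times\mathbb R^{m-1}$. The functions $t^je^{i\eta^Tw}$ determine finite complex measures on that set. Since also $t^{1/2}>0$, every Borel set $E\subset\Gamma$ satisfies
$$\int_{\gamma\in E}e^{i\xi T_y/\gamma_m}\,d\mu=\int_{\gamma\in E}e^{i\xi c/\gamma_m}\,d\mu=0.$$
Conjugation and continuity extend this to all real $\xi$. So the images of $\mu$ under $(T_y/\gamma_m,\gamma)$ and $(c/\gamma_m,\gamma)$ vanish, which proves the lemma. □

The next lemma concerns one value of the slope vector.

**Lemma 3.2.2.** *Let $\nu$ be a finite signed measure on $S\times\mathbb R$ whose images under $c$ and under every $T_y$, $y\in J$, vanish. Then $\int h\,d\nu=0$ for every smooth $h(a,b,c)$ with $Lh=0$ on $S\times\mathbb R$.*

*Proof.* Fix $N$. Let $\mathcal B$ be the Banach space of bounded functions of $c$ with spectrum in $[-N,N]$, and let $D=d/dc$ (Result A.1). Put $Q=A\times B$. We view functions of $(a,b,c)$ as maps $Q\to\mathcal B$, so that $(b-a)^{-1}L$ becomes
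$$Wh=h_{ab}-(b-a)^{-1}D(h_a+h_b).$$
Let $\mathcal S$ be the space of maps with $h,h_a,h_b,h_{ab}$ continuous. Let $\mathcal K$ be the subspace of those with $Wh=0$ on $Q$ and $\int h\,d\nu=0$. By assumption, $\mathcal K$ contains the constant maps.

*Step 1: a holomorphic family in $\mathcal K$.* For $y\in J$ we have $\partial_aT_y=1/(y-a)$ and $\partial_bT_y=1/(b-y)$. It follows that $L\{F_1(T_y)\}=0$ for every $F_1\in C^2$. If $F=F_1'$, then
$$-\partial_yF_1(T_y)=\frac{b-a}{(y-a)(b-y)}\,F(T_y).\tag{3.2.2}$$
For continuous compactly supported $F$, the function $F_1$ is bounded. Differentiating $\int F_1(T_y)\,d\nu=0$ shows that (3.2.2) has $\nu$-integral zero. Dominated convergence extends this to bounded continuous $F$. Thus (3.2.2) belongs to $\mathcal K$ for every $F\in\mathcal B$.

Fix $(a_0,b_0)\in Q$ and $F\in\mathcal B$. For $y\in\mathbb C\setminus(A\cup B)$ define
$$r(y)=\operatorname{Log}\frac{y-b}{y-b_0}-\operatorname{Log}\frac{y-a}{y-a_0},\qquad R_y=\frac{b-a}{(y-a)(b-y)}\,e^{r(y)D}F.$$
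These are single-valued and holomorphic in $y$. For $y\in J$, the map $R_y$ is (3.2.2) for a real translate of $F$. Both conditions defining $\mathcal K$ persist under analytic continuation. Therefore $R_y\in\mathcal K$ for every $y\notin A\cup B$.

*Step 2: $\mathcal K$ contains every solution on $Q$.* Let $C_A$ be a positively oriented circle with $A$ inside and $B$ outside, and define $C_B$ symmetrically. For $j\ge1$, the following maps belong to $\mathcal K$:
$$h_j=\frac1{2\pi i}\oint_{C_A}R_y\,(b_0-y)(y-a_0)^j\,dy,\qquad \tilde h_j=\frac1{2\pi i}\oint_{C_B}R_y\,(y-a_0)(y-b_0)^j\,dy.$$

At $a=a_0$ the first integrand is holomorphic inside $C_A$, so $h_j(a_0,b)=0$. At $b=b_0$ it equals
$$(b_0-a)(y-a_0)^{j-1}\Big(1-\frac{a-a_0}{y-a_0}\Big)^{-D-1}F,$$
which is holomorphic off $A$. Enlarging the circle and using the binomial series gives
$$h_j(a,b_0)=(b_0-a)(a-a_0)^j\,\frac{(1+D)\cdots(j+D)}{j!}F.$$
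In the same way, $\tilde h_j(a,b_0)=0$ and
$$\tilde h_j(a_0,b)=-(b-a_0)(b-b_0)^j\,\frac{(1-D)\cdots(j-D)}{j!}F.$$

The operators $j\pm D$ are invertible, and the factors $b_0-a$ and $b-a_0$ never vanish on $Q$. Together with the constant maps and the Weierstrass theorem, this shows that the traces $(h(\cdot,b_0),h(a_0,\cdot))$ of elements of $\mathcal K$ are dense in
$$\{(U,V)\in C^1(A;\mathcal B)\times C^1(B;\mathcal B):U(a_0)=V(b_0)\}.$$
By Result A.2, every $h\in\mathcal S$ with $Wh=0$ on $Q$ is then a uniform limit of elements of $\mathcal K$. Hence it belongs to $\mathcal K$.

*Step 3: from $Q$ to $S$.* By Step 2 and Result A.2, the rule $\Lambda(Wh)=\int h\,d\nu$ defines a bounded linear functional $\Lambda$ on $C(Q;\mathcal B)$.

Let $p\in Q\setminus S$. A line strictly separates $p$ from $S$. So some closed quadrant with sides parallel to the axes contains $p$ in its interior and misses $S$. Its vertex lies in $Q$. Otherwise the quadrant would contain a full horizontal or vertical section of $Q$ through $p$, and every such section meets $S$.

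Let $f$ be supported in the interior of this quadrant. Solve $Wh=f$ with zero data on the two lines through the vertex. By Result A.2, $h$ vanishes outside the quadrant, and hence on $S$. Thus $\Lambda(f)=0$. A partition of unity gives $\Lambda(f)=0$ whenever the support of $f$ misses $S$. By continuity, the same holds whenever $f$ vanishes on $S$.

Finally, let $h$ be as in the lemma. Convolve it in $c$ with the Fejér kernel of spectrum $[-N,N]$. The result $h^N$ lies in $\mathcal S$, and $Wh^N$ vanishes on $S$. So $\int h^N\,d\nu=0$. As $N\to\infty$, $h^N\to h$ boundedly and pointwise, which finishes the proof. □

*Proof of Theorem 3.1.1.* Let $\mu$ be the difference of two equivalent distributions. Part (i) follows from Lemma 3.2.1.

Disintegrate $\mu=\int\nu_\gamma\,\lambda(d\gamma)$, where $\lambda$ is the $\gamma$-marginal of $|\mu|$. Take $F$ in a countable dense subset of $C_0(\mathbb R)$ and rational $y\in J$. Lemma 3.2.1 gives
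$$\int F(c)\,d\nu_\gamma=\int F(T_y)\,d\nu_\gamma=0$$
outside a single $\lambda$-null set. Continuity extends this to all $F\in C_0(\mathbb R)$ and $y\in J$. If $Lh=0$ on $\Theta$, Lemma 3.2.2 gives $\int h\,d\nu_\gamma=0$ for almost every $\gamma$. Hence $\int h\,d\mu=0$.

If $Lh\not\equiv0$ on $\Theta$, choose $\rho\in C_c^\infty(\operatorname{int}\Theta)$ with $\int\rho\,Lh\ne0$. Let $L^*$ be the formal adjoint of $L$. By (3.1.1), the measure $\mu$ with density $L^*\rho$ is null, and $\int h\,d\mu\ne0$. If $P_0$ is spread and $\epsilon>0$ is small, $P_0+\epsilon\mu$ is a probability distribution equivalent to $P_0$. □

## 3.3 Overlapping Levels and Mixed Scales

We construct a signed mixture of logistic curves whose transition density does not depend on the past. We use the coordinates $v=(a+b)/2$ and $\beta=b-a$. In them $da\,db=dv\,d\beta$ and
$$W=\beta^{-1}L=\tfrac14\partial_v^2-\partial_\beta^2-\beta^{-1}\partial_v\partial_c.$$
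This operator is formally self-adjoint.

**Lemma 3.3.1.** *Suppose that $A\cap B$ has positive length. There are a probability density $k\in C_c^\infty(\mathbb R)$ and a function $\mu(a,b,c)$ with the following properties. We have $|\mu|\le Ce^{-|c|}$, and $\mu$ vanishes for $(a,b)$ outside a compact subset of $\operatorname{int}S$. The $c$-marginal of $\mu$ is the logistic density $g'$. For all $x\in\mathbb R$ and $F\in C^2(\mathbb R)$,*
$$\int F\big(a+(b-a)g(c+x)\big)\,\mu\,da\,db\,dc=\int F(v)k(v)\,dv.\tag{3.3.1}$$

*Proof.* After a reflection if necessary, there are a level $y_0$ and points $(a_1,b_1),(a_2,b_2)\in\operatorname{int}S$ with
$$a_1<b_1<y_0<a_2<b_2.$$
If $\operatorname{int}S$ meets the diagonal, choose them near a diagonal point. Otherwise we may assume $\operatorname{int}S\subset\{a<b\}$, and any $y_0$ interior to $A\cap B$ will do.

Choose $\delta>0$ with $b_1<y_0-\delta$ and $y_0+\delta<a_2$. Let $k$ be a $C^\infty$ density supported in $[y_0-\delta,y_0+\delta]$, and put
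$$\rho=(b-a)\,g'(c)\,k\big(a+(b-a)g(c)\big).$$
This is the $c$-derivative of a function of $a+(b-a)g(c)$, so $L\rho=0$ by (3.1.1). On $\{a\le b\}$, it vanishes outside the wedge
$$\Delta=\{a\le b,\ a\le y_0+\delta,\ b\ge y_0-\delta\}.$$
On bounded sets of $(a,b)$, the function $\rho$ and its derivatives are $O(e^{-|c|})$.

The line through the two chosen points has the form $s(a,b)=b-\kappa a-\kappa'=0$ with $\kappa>0$. It meets $\Delta$ only between those points, hence inside $\operatorname{int}S\cap\{a<b\}$. Also, $s<0$ on the diagonal part of $\Delta$, and $\Delta\cap\{s\le1\}$ is compact. So, for small $\epsilon>0$, the set $\Delta\cap\{|s|\le\epsilon\}$ is a compact subset of $\operatorname{int}S\cap\{a<b\}$.

Let $\chi$ be a $C^\infty$ function of $s$ that equals one for $s\le-\epsilon$ and zero for $s\ge\epsilon$. Define $\mu=W(\chi\rho)$ for $\beta>0$, and $\mu=0$ otherwise. Since $W\rho=0$, the function $\mu$ vanishes outside $\Delta\cap\{|s|\le\epsilon\}$. This gives the stated support and bound.

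Let $h$ be a $C^2$ solution of $Lh=0$ that is bounded, with its first two derivatives, on bounded sets of $(a,b)$. Integrate by parts over $\{\beta>u\}$ for small $u>0$. Only the term $-\partial_\beta^2$ contributes a boundary term, and $\chi\rho=\rho$ near that boundary. Therefore
$$\int h\mu=\iint(h\,\rho_\beta-\rho\,h_\beta)\big|_{\beta=u}\,dv\,dc.$$
At $\beta=0$ we have $\rho=0$ and $\rho_\beta=g'(c)k(v)$. Letting $u\to0$ gives
$$\int h\mu=\iint h|_{a=b=v}\;g'(c)k(v)\,dv\,dc.$$
The choice $h=F(a+(b-a)g(c+x))$ yields (3.3.1). Test functions of $c$ alone yield the marginal. □

When the scale is mixed, it can imitate shifts of the levels far outside $S$. Put $\tau=\sigma^2/2$ and write $p_\tau=\phi_\sigma$, so that $\partial_\tau p_\tau=p_\tau''$.

**Lemma 3.3.2.** *Let $\epsilon>0$ and let $I\subset(0,\infty)$ be a compact interval of positive length. There are a $C^\infty$ probability density $q$ and functions $n_d(w,\tau)$, $d\in\mathbb R$, supported in $[-\epsilon,\epsilon]\times I$ and continuous in $(d,w,\tau)$, such that*
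$$\iint n_d\,dw\,d\tau=1,\qquad \iint n_d(w,\tau)\,p_\tau(y-w)\,dw\,d\tau=q(y-d).$$

*Proof.* By Result A.3 there is a density $\zeta$, supported in $I$, with $|\zeta^{(j)}|\le C^{j+1}(j!)^{3/2}$. The function $q_0=\int\zeta(\tau)p_\tau\,d\tau$ is entire, and
$$q_0^{(2j)}=(-1)^j\int\zeta^{(j)}(\tau)\,p_\tau\,d\tau.$$
Since $(2j)!\ge(j!)^2$, the series
$$e_d=\sum_{j\ge0}\frac{(-1)^jd^{2j}\zeta^{(j)}}{(2j)!},\qquad o_d=\sum_{j\ge0}\frac{(-1)^jd^{2j+1}\zeta^{(j)}}{(2j+1)!}$$
converge uniformly in $\tau$ and locally uniformly in $d$. The Taylor expansion of $q_0$ now reads
$$q_0(y-d)=\int\{e_d(\tau)p_\tau(y)-o_d(\tau)p_\tau'(y)\}\,d\tau.$$
Let $\omega$ be a $C^\infty$ density supported in $[-\epsilon,\epsilon]$. Then $q=\omega*q_0$ and $n_d=e_d(\tau)\omega(w)-o_d(\tau)\omega'(w)$ have the required properties. □

*Proof of Theorem 3.1.2.* Let $\vartheta=(a,b)$ in the static model and $\vartheta=(a,b,\sigma)$ in the mixed model. We claim that there is a function $\mu(\vartheta,c)$ such that

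(a) $|\mu|\le Ce^{-|c|}$, and $\mu$ vanishes for $\vartheta$ outside a compact subset of the interior of its domain;

(b) the $c$-marginal of $\mu$ is $g'$;

(c) $\int\phi_\sigma\big(y-a-(b-a)g(c+x)\big)\mu\,d\vartheta\,dc$ does not depend on $x$.

In the static model this is Lemma 3.3.1.

In the mixed model, choose a square $\{|v-v_*|\le\epsilon,\ |\beta-\beta_*|\le\epsilon\}$ inside $\operatorname{int}S$ with $\beta_*\neq0$. Apply Lemma 3.3.1 to the auxiliary set $\{|v|\le2|\beta_*|,\ |\beta-\beta_*|\le\epsilon\}$, whose level ranges overlap, and call the result $\mu_1$. Apply Lemma 3.3.2 with $I\subset(\underline\sigma^2/2,\overline\sigma^2/2)$, and put
$$\mu(v,\beta,\tau,c)=\int\mu_1(v',\beta,c)\,n_{v'-v_*}(v-v_*,\tau)\,dv'.$$
Properties (a) and (b) are immediate, and they survive the change from $\tau$ to $\sigma$. Integrating first over $(v,\tau)$, the integral in (c) becomes
$$\int q\big(y-v'-\beta(g(c+x)-\tfrac12)\big)\,\mu_1\,dv'\,d\beta\,dc=(q*k)(y),$$
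by (3.3.1). This proves the claim.

Now take any $w\in C_c(\mathbb R\times\Gamma)$ with integral zero, and put
$$\nu(\vartheta,c,\gamma)=\int w(c_0,\gamma)\,\mu(\vartheta,c-c_0)\,dc_0.$$
Property (c), with $x=c_0+\gamma^Tz$, shows that $\nu$ is null. By (a), adding a small multiple of $\nu$ to the spread distribution $P_0$ gives an equivalent probability distribution. If $h$ is identified at $P_0$, property (b) gives
$$0=\int h\,\nu=\int w\,\bar h,\qquad\text{where }\ \bar h(c_0,\gamma)=\int h(c_0+c,\gamma)g'(c)\,dc.$$
Since $w$ is arbitrary, the continuous function $\bar h$ equals a constant $h_0$. The Fourier transform of $g'$ is $\pi\xi/\sinh(\pi\xi)$, which has no real zeros. Result A.4, applied to $h(\cdot,\gamma)-h_0$, gives $h\equiv h_0$. □

## 3.4 Posterior Consistency

*Proof of Theorem 3.1.3.* The curves are uniformly bounded. Hence the chain of lag vectors $Z_i$ satisfies Doeblin's condition in $m$ steps. Its stationary law is ergodic, with a positive density and finite second moments. After $m$ steps the law of the chain is absolutely continuous with respect to the stationary law. Almost sure limits may therefore be computed under stationarity.

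Let $M(K)$ be the compact space of probability distributions on $K$. The function $(P,\sigma)\mapsto\log f_{P,\sigma}(y|z)$ is continuous on $M(K)\times\Sigma$ and bounded in modulus by $C(1+y^2)$. The ergodic theorem in the separable Banach space $C(M(K)\times\Sigma)$ gives
$$\frac1n\sum_{i=1}^n\log\frac{f_{P_0,\sigma_0}(X_i|Z_i)}{f_{P,\sigma}(X_i|Z_i)}\to\mathcal D(P,\sigma)\quad\text{uniformly, a.s.}$$
Here $\mathcal D$ is the stationary average of the Kullback–Leibler divergence. It is continuous and nonnegative, and it vanishes exactly when the transition densities agree.

On the compact set where $|\int h\,dP-\int h\,dP_0|\ge\epsilon$, we thus have $\mathcal D\ge4\delta$ for some $\delta>0$. The open set $\{\mathcal D<\delta\}$ has positive prior probability, because the Dirichlet process has weak support $M(K)$ (Ferguson, 1973). By Bayes' formula, the posterior probability of the first set is almost surely $O(e^{-n\delta})$.

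Case (i) follows from Theorem 3.1.1 and Corollary 3.1.1.

For case (ii), let $\theta_1,\theta_2,\dots$ be the atoms of $P_0$, and let $P$ be equivalent to $P_0$. For each $z$, the value $H_\theta(z)$ belongs $P$-almost surely to $\{H_{\theta_j}(z):j\ge1\}$. By Fubini's theorem, $P$-almost every curve agrees with some $H_{\theta_j}$ on a set of positive Lebesgue measure. By analyticity the two curves coincide.

A nonconstant curve determines its parameter. Its limits as $z_m\to-\infty$ and $z_m\to\infty$ are $a$ and $b$, and inverting $g$ gives $(c,\gamma)$. So $P$ is carried by the points $\theta_j$. For almost every $z$ the values $H_{\theta_j}(z)$ are all distinct. Comparing the laws of $H_\theta(z)$ at one such $z$ gives $P=P_0$. □

# Chapter 4. Examples

The first example exhibits an equivalent pair explicitly. The second shows that the choice of link matters. Both concern the static model.

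## 4.1 Two Singular Mixing Distributions with the Same Transition Density

Fix $\gamma$. Then $H_\theta(z)=M(e^{\gamma^Tz})$, where
$$M(t)=\frac{a+be^ct}{1+e^ct}.$$
For $a\ne b$, the triple $(a,b,c)$ is a local coordinate system for the real Möbius maps. Identify $\mathbb R\cup\{\infty\}$ with the circle through $t=\tan(\psi/2)$. The rotations $O_u:\psi\mapsto\psi+u$ are then Möbius maps.

Let $M_0$ correspond to an interior parameter with $a\ne b$. Let $M_1:\psi\mapsto\psi+d(\psi)$ be a Möbius map that is close to the identity and is not a rotation. For a uniform angle $U$, consider the random maps
$$M_0\,O_U\,M_1\,O_{-U}\qquad\text{and}\qquad M_0\,O_{d(U)}.$$
Both stay in the parameter space. They send $\psi$ to $M_0(\psi+d(\psi-U))$ and $M_0(\psi+d(U))$ respectively, and these have the same law. So the two mixing distributions are equivalent. They are mutually singular, because $O_UM_1O_{-U}$ is never a rotation.

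Thus $P$ is not identified even when the slopes are known and the support is confined to an arbitrarily small ball.

## 4.2 The Probit Link

**Proposition 4.2.1.** *Let $m=1$, fix the slope at $1$, and replace $g$ by the standard normal distribution function $\Phi$. Then two equivalent compactly supported mixing distributions agree on $\{\beta_1\ne0\}$.*

*Proof.* Let $\mu$ be their difference. For every $r\ge1$ and every $x$,
$$\int(\beta_0+\beta_1\Phi(c+x))^r\,d\mu=0.$$
Differentiate in $x$, multiply by $e^{-sx}$ and integrate. This gives $\sum_{j=1}^rE_j(s)N_j(s)=0$, where
$$E_j(s)=\int e^{-sx}\,d(\Phi^j)(x),\qquad N_j(s)=\binom rj\int\beta_0^{r-j}\beta_1^je^{sc}\,d\mu.$$
As $s\to\infty$, we have $\log E_j(s)\sim s^2/(2j)$ and $|N_j(s)|\le Ce^{Cs}$. If $j$ were the smallest index with $N_j\not\equiv0$, then $N_j(s)=O(e^{-\delta s^2})$ for some $\delta>0$. This contradicts Result A.5.

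Hence $\beta_1\mu$ annihilates every function $\beta_0^i\beta_1^je^{sc}$. By the Stone–Weierstrass theorem, $\beta_1\mu=0$. □

# Appendix. Some Useful Results

**Result A.1** (Boas, 1954). The bounded continuous complex functions on $\mathbb R$ with spectrum in $[-N,N]$ form a Banach space $\mathcal B$ under the supremum norm. By Bernstein's inequality, $\|D\|\le N$. For real $s$, the operator $e^{sD}$ is translation by $s$. For $j>0$, the inverse of $j\pm D$ is $\int_0^\infty e^{-js}e^{\mp sD}\,ds$.

**Result A.2** (Goursat problem). *Use the notation of Lemma 3.2.2, and let $(a_0,b_0)\in Q$. Let $f\in C(Q;\mathcal B)$, $U\in C^1(A;\mathcal B)$ and $V\in C^1(B;\mathcal B)$, with $U(a_0)=V(b_0)$. There is a unique $h\in\mathcal S$ with $Wh=f$, $h(\cdot,b_0)=U$ and $h(a_0,\cdot)=V$. It satisfies*
$$\|h\|_\infty\le C(\|f\|_\infty+\|U\|_{C^1}+\|V\|_{C^1}).$$
*If $U=V=0$, then $h$ vanishes on each closed quadrant with vertex $(a_0,b_0)$ on which $f$ vanishes.*

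*Proof.* Write $h=U(a)+V(b)-U(a_0)+\int_{a_0}^a\int_{b_0}^bu$. The problem becomes
$$u=f+\frac{D}{b-a}\Big\{U'(a)+V'(b)+\int_{b_0}^bu(a,s)\,ds+\int_{a_0}^au(s,b)\,ds\Big\}.$$
The factor $D/(b-a)$ is bounded on $Q$. For large $\lambda$, the right side is a contraction in the norm $\sup e^{-\lambda(|a-a_0|+|b-b_0|)}\|u(a,b)\|$. This holds on $Q$, and also on each quadrant separately. All the assertions follow. □

**Result A.3** (Hörmander, 1983, Section 1.3). Every interval of positive length supports a $C^\infty$ probability density $\zeta$ with $|\zeta^{(j)}|\le C^{j+1}(j!)^{3/2}$ for all $j$.

**Result A.4** (Wiener's theorem; Rudin, 1991, Chapter 9). Let $k\in L^1(\mathbb R)$ have a Fourier transform without real zeros. If $h$ is bounded and $h*k=0$, then $h=0$ almost everywhere.

**Result A.5** (Boas, 1954, Chapter 5). An entire function of exponential type that decays faster than every exponential along a ray vanishes identically.

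# List of References

[1] Beran, R. and Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. *Annals of Statistics* **22**: 1976–1992.

[2] Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* **37**: 51–58.

[3] Boas, R. P. (1954). *Entire Functions*. Academic Press.

[4] Darboux, G. (1889). *Leçons sur la théorie générale des surfaces*, Vol. II. Gauthier-Villars.

[5] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* **1**: 209–230.

[6] Fox, J. T., Kim, K., Ryan, S. P. and Bajari, P. (2012). The random coefficients logit model is identified. *Journal of Econometrics* **166**: 204–212.

[7] Ghosal, S. and Tang, Y. (2006). Bayesian consistency for Markov processes. *Sankhyā* **68**: 227–239.

[8] Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae* **7**: 403–410.

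[9] Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

[10] Ichimura, H. and Thompson, T. S. (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *Journal of Econometrics* **86**: 269–295.

[11] Laroche, B., Martin, P. and Rouchon, P. (2000). Motion planning for the heat equation. *International Journal of Robust and Nonlinear Control* **10**: 629–643.

[12] Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

[13] Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* **85**: 1193–1250.

[14] Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics* **41**: 370–400.

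[15] Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

[16] Tang, Y. (2003). *Dirichlet Process Mixture Models for Markov Processes*. Ph.D. dissertation, North Carolina State University.

[17] Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *Journal of Statistical Planning and Inference* **137**: 1711–1726.
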